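# SUFFICIENT DIMENSION REDUCTION WITHOUT POSITIVITY FOR CONDITIONALLY NORMAL PREDICTORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sufficient dimension-reduction methods for predictors missing at random rely on parametric working models or on positivity, which gives every subject a chance of having the missing predictors recorded. We show that both can be dispensed with, at no cost in the rate of convergence. We assume that the residual from the linear regression of the predictors on the sufficient predictors is normal and independent of them, and that the canonical correlations between the sufficient and the always-observed predictors are bounded away from zero and one. The responses of the complete cases must satisfy a coverage condition. Otherwise, the missingness mechanism is arbitrary and unknown, and may be a deterministic rule. For a fixed structural dimension, under eigenvalue and tail bounds, an explicit estimator of the central subspace attains the full-data minimax rate $\sqrt{p/n}$ whenever $p\le n/(\log n)^8$. A categorical response requires no smoothness. A continuous response requires Hölder smoothness of order greater than $1/2$, in the response only, and the root-$n$ rate is impossible below this order. Identification can fail if a canonical correlation equals one, or if normality is replaced by ellipticity.

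*Key words and phrases:* Minimax rate, missing at random, positivity, sliced inverse regression, sufficient dimension reduction, Tweedie's formula.

## 1. Introduction

Let $Y$ be a scalar response and $\mathbf X$ a vector of $p$ predictors. Sufficient dimension reduction (SDR; Cook (1998)) looks for a $p\times d$ matrix $B$ such that $Y\perp\!\!\!\perp\mathbf X\mid B^T\mathbf X$, leaving the link between $Y$ and $B^T\mathbf X$ unspecified. The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|\mathbf X}$, and its dimension $d$ is the structural dimension. With $n$ full observations and a fixed $d$, sliced inverse regression (SIR; Li (1991)) estimates this subspace at the optimal rate $\sqrt{p/n}$ under standard conditions (Lin et al. (2021)).

Write $\mathbf X=(\mathbf W^T,\mathbf Z^T)^T$, where $\mathbf W\in R^{p_1}$ is subject to missingness, while $\mathbf Z\in R^{p_2}$ and $Y$ are always recorded. Let $\delta=1$ if all of $\mathbf W$ is recorded, and $\delta=0$ otherwise. We work under the missing at random (MAR) assumption

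$$\delta\perp\!\!\!\perp\mathbf W\mid(\mathbf Z,Y),\tag{1.1}$$

and call $\pi(\mathbf z,y)=P(\delta=1\mid\mathbf Z=\mathbf z,Y=y)$ the propensity.

For this problem, Li and Lu (2008) developed augmented inverse probability weighting, and Zhu, Wang and Zhu (2012) developed imputation. Both use parametric working models when the missingness depends on $(\mathbf Z,Y)$. Yang and Wang (2019), whose work is our starting point, replaced these models with kernel imputation along estimated indices. They take $p$ to be fixed, and require a positive propensity, smooth densities, and smooth imputation regressions with few indices. More recently, Kim and Shin (2026) studied sparse SDR for block-missing data, and Chérief-Abdellatif and Näf (2026) obtained nonparametric convergence rates under general MAR patterns.

In many studies, however, the propensity is not positive. A test may be ordered only when other findings cross a threshold, or an expensive marker may be measured only for subjects with extreme responses. Zero selection probabilities have been handled in two-phase sampling when the outcome model is parametric (Chatterjee, Chen and Breslow (2003); Che, Han and Lawless (2023)). With an unknown link, two questions arise:

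- whether the central subspace is identified when a large and unknown part of the population contains no complete cases; and
- whether it can then be estimated at the full-data rate, although $\pi$ is an arbitrary function of $p_2+1$ variables.

We answer both questions affirmatively for a class of designs that includes normal predictors and normal inverse-regression models. Identification requires that no sufficient predictor be a linear function of $\mathbf Z$, and that the SIR coverage condition hold over the responses of the complete cases. The rate $\sqrt{p/n}$ holds for fixed $d$ and $p\le n/(\log n)^8$. It requires quantitative forms of these conditions, eigenvalue and tail bounds, and some correlation between every sufficient predictor and $\mathbf Z$. For a continuous response, it also requires Hölder smoothness of order $\beta>1/2$ in $y$.

No positivity in $\mathbf z$ is needed, even locally. The set $\{\pi>0\}$ may have an empty interior, and complete cases with different responses may occupy disjoint regions of the $\mathbf Z$-space. To the best of our knowledge, no earlier SDR method is known to be consistent in this generality.

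The key observation is that, for a $d$-dimensional linear function $\mathbf T$ of $\mathbf Z$,

$$E(\mathbf W\mid\mathbf Z,Y)=a+A\mathbf Z+K\nabla\log g(\mathbf T,Y),\tag{1.2}$$

where $g$ is the joint density of $(\mathbf T,Y)$. The only nonparametric ingredient in (1.2) is the density of variables that are never missing. The complete cases are needed just for the coefficients, and for that purpose they may be located anywhere. The coefficients, together with one covariance matrix, determine $\mathcal S_{Y|\mathbf X}$ in closed form.

Equation (1.2) is an application of Tweedie's formula (Robbins (1956); Efron (2011)). The use of normality to extrapolate from an irregular set also appears in estimation from truncated samples (Daskalakis et al. (2018); Kontonis, Tzamos and Zampetakis (2019)). There, the underlying law is parametric, and the set is either accessible or of limited complexity. We also use flat-top kernels (Politis and Romano (1999)) and undersmoothed nuisance estimates from separate subsamples (Newey and Robins (2018)).

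Section 2 develops the estimator and states its properties. Section 3 gives lower bounds and counterexamples, and Section 4 concludes. All proofs are in the Appendices.

## 2. Score-based Imputation for SDR

We first describe the design, then derive an exact formula for the conditional law of the missing predictors, and finally turn this formula into an estimator. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $P_B$ is the orthogonal projection onto $\mathrm{Span}\{B\}$.

### 2.1. Review

Suppose that $\Sigma=\mathrm{cov}(\mathbf X)$ is finite and nonsingular. Let $B$ be an orthonormal basis of $\mathcal S_{Y|\mathbf X}$, and put

$$\xi=B^T\mathbf X,\qquad\Lambda=\Sigma B(B^T\Sigma B)^{-1},\qquad\eta=\mathbf X-\Lambda\xi.$$

Then $B^T\Lambda=I_d$ and $B^T\eta=0$. The linearity condition of SIR says that $E(\eta\mid\xi)$ is constant. Second-order methods add that $\mathrm{cov}(\eta\mid\xi)$ is constant. We use a stronger assumption.

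**Condition 1.** The residual $\eta$ is normal and independent of $\xi$.

This condition does not specify the joint law of $(\xi,Y)$. It holds if $\mathbf X$ is normal, and also if $\mathbf X\mid Y$ is normal, as in Cook and Forzani (2009). The same structure underlies non-Gaussian component analysis (Blanchard et al. (2006)). By sufficiency, it makes $\eta$ independent of $(\xi,Y)$.

Subscripts 1 and 2 on $B$, $\Lambda$, and $\eta$ denote the blocks corresponding to $\mathbf W$ and $\mathbf Z$. Let $\rho_1\ge\cdots\ge\rho_d\ge0$ be the canonical correlations between $\xi$ and $\mathbf Z$. Then $\rho_1<1$ means that no nonzero vector in $\mathcal S_{Y|\mathbf X}$ is supported on the always-observed coordinates, and $\rho_d>0$ means that $\Lambda_2$ has rank $d$. SIR applied to $(\mathbf Z,Y)$ targets $\mathrm{Span}\{\Sigma_{\mathbf Z}^{-1}\Lambda_2\}$, where $\Sigma_{\mathbf Z}=\mathrm{cov}(\mathbf Z)$.

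### 2.2. An identity for the missing predictors

Let $\Gamma$ be any basis of $\mathrm{Span}\{\Sigma_{\mathbf Z}^{-1}\Lambda_2\}$, and set $\mathbf T=\Gamma^T\mathbf Z$. Let $g(t,y)$ be the density of $(\mathbf T,Y)$ with respect to Lebesgue measure in $t$ and any dominating measure in $y$. All derivatives of $g$ are taken in $t$.

**Proposition 1.** *Suppose that* (1.1) *and Condition 1 hold, and that $0<\rho_d\le\rho_1<1$. There exist a vector $a$, matrices $A$ and $K$, and a positive-definite matrix $\Psi$ such that $\mathbf e=\mathbf W-a-A\mathbf Z$ satisfies*

$$g(\mathbf T,Y)\,E\{\exp(\lambda^T\mathbf e-\lambda^T\Psi\lambda/2)\mid\mathbf Z,Y,\delta\}=g(\mathbf T+K^T\lambda,Y)\tag{2.1}$$

*for all $\lambda\in R^{p_1}$. Moreover,*

$$\mathcal S_{Y|\mathbf X}=\mathrm{Span}\left\{\begin{pmatrix}\Psi^{-1}K\\ \Gamma-A^T\Psi^{-1}K\end{pmatrix}\right\}.\tag{2.2}$$

Differentiating (2.1) at $\lambda=0$, and omitting the argument $(\mathbf T,Y)$, gives

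$$g\,E(\mathbf e\mid\mathbf Z,Y,\delta)=K\nabla g,\qquad g\,E(\mathbf e\mathbf e^T-\Psi\mid\mathbf Z,Y,\delta)=K(\nabla^2g)K^T.\tag{2.3}$$

These equations yield explicit initial estimators. They involve derivatives of $g$ integrated against the irregular function $\pi$, which introduces logarithmic factors into the error bound. Equation (2.1) at a nonzero $\lambda$ involves only translates of $g$, and one correction step based on it removes these factors.

### 2.3. The estimator

Choose a window $\mathcal Y_0$ of response values, and put $\Delta=\delta1(Y\in\mathcal Y_0)$. For a categorical response, $\mathcal Y_0$ is a finite set with counting measure. Both the *coarse* and the *fine* slices are then its singletons, and $h=1$. For a continuous response, $\mathcal Y_0$ is a bounded interval, rescaled to $[0,1]$, with Lebesgue measure. We then use a fixed number $H$ of equal coarse slices, and fine slices of length $h=1/\lceil n^{1/(2\beta)}\rceil$, where $\beta$ is given in Condition 4 below.

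Split the $n$ independent and identically distributed observations into six folds of nearly equal size. Let $E_j$ denote the average over fold $j$, and put $\mathbf Z_+=(1,\mathbf Z^T)^T$.

*Step 1: SIR for the observed predictors.* From fold 1, compute $\widehat\Sigma_{\mathbf Z}$ and the matrix $\widehat{\mathcal M}$ whose columns are the sample covariances between $\mathbf Z$ and the indicators of the coarse slices. Let $\widehat\Gamma$ contain the $d$ leading left singular vectors of $\widehat\Sigma_{\mathbf Z}^{-1}\widehat{\mathcal M}$, and set $\widehat{\mathbf T}=\widehat\Gamma^T\mathbf Z$.

*Step 2: density estimation.* Let $L$ be a kernel on $R^d$ whose Fourier transform is smooth and even, takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Put $\omega=\log n$ and $L_\omega(t)=\omega^dL(\omega t)$. For $y$ in a fine slice $I$, define

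$$\widehat g_j(t,y)=h^{-1}E_j\{1(Y\in I)L_\omega(t-\widehat{\mathbf T})\},\qquad j=2,3,5.$$

When no argument is shown, $\widehat g_j$ is evaluated at $(\widehat{\mathbf T},Y)$. Let $D_j=\Delta(\widehat g_j\mathbf Z_+^T,\nabla\widehat g_j^T)^T$.

*Step 3: initial estimators.* Estimate $\Theta=(a,A,K)$ and $\Psi$ by

$$\widetilde\Theta=(\widetilde a,\widetilde A,\widetilde K)=E_4(\widehat g_3\mathbf WD_2^T)\{E_4(D_3D_2^T)\}^{-1},$$

$$\widetilde\Psi=\frac{E_4[\Delta\{\widehat g_3\widetilde{\mathbf e}\widetilde{\mathbf e}^T-\widetilde K(\nabla^2\widehat g_3)\widetilde K^T\}]}{E_4(\Delta\widehat g_3)},\qquad\widetilde{\mathbf e}=\mathbf W-\widetilde a-\widetilde A\mathbf Z.$$

*Step 4: correction.* For $v\in R^{p_1}$, let $\theta(v)$ be the vector obtained by stacking $b=(a,A)^Tv$, $k=K^Tv$, and $\psi=v^T\Psi v$. Let $\widetilde\theta(v)$, with components $\widetilde b,\widetilde k,\widetilde\psi$, be its estimate from Step 3. For $s=\pm1$, define

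$$r_s=\widehat g_5\exp\{s(v^T\mathbf W-\widetilde b^T\mathbf Z_+)-\widetilde\psi/2\}-\widehat g_5(\widehat{\mathbf T}+s\widetilde k,Y),$$

$$\widetilde x_s=\Delta\big(s\widehat g_2\mathbf Z_+^T,\ s\nabla\widehat g_2^T,\ \widehat g_2/2\big)^T,\quad\text{with $\widehat g_2$ and $\nabla\widehat g_2$ evaluated at }(\widehat{\mathbf T}+s\widetilde k,Y).$$

The corrected estimate, with components $\widehat b(v),\widehat k(v),\widehat\psi(v)$, is

$$\widehat\theta(v)=\widetilde\theta(v)+\Big\{\sum_{s=\pm1}E_6(\widetilde x_s\widetilde x_s^T)\Big\}^{-1}\sum_{s=\pm1}E_6(\widetilde x_sr_s).\tag{2.4}$$

*Step 5: the subspace.* Let $V=(v_1,\ldots,v_d)$ be an orthonormal basis of $\mathrm{Span}\{\widetilde K\}$, and put $\widetilde\Pi=VV^T$. Let $\widehat Q$ have entries $\{\widehat\psi(v_j+v_l)-\widehat\psi(v_j)-\widehat\psi(v_l)\}/2$. Set

$$\widehat\Theta=(I-\widetilde\Pi)\widetilde\Theta+\sum_{j=1}^dv_j\big(\widehat b(v_j)^T,\widehat k(v_j)^T\big),\qquad\widehat\Psi=\widetilde\Psi-\widetilde\Pi\widetilde\Psi\widetilde\Pi+V\widehat QV^T.$$

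Finally, $\widehat B$ is the matrix in (2.2) evaluated at $\widehat\Gamma$, $\widehat\Theta$, and $\widehat\Psi$. If a required matrix is rank deficient, $\widehat B$ is defined arbitrarily.

**Remark 1.** The procedure does not estimate the propensity and needs no numerical optimization. It uses $\mathbf W$ only when $\Delta=1$.

### 2.4. Asymptotic properties

In the remaining conditions, $M$ is a fixed constant.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, $|E\mathbf X|\le M$, $E\exp(|\xi|^2/M)\le M$, and $M^{-1}\le\rho_d\le\rho_1\le1-M^{-1}$.

**Condition 3.** For all $\alpha_0\in R$ and $\alpha\in R^d$,

$$E\big[\Delta\{\alpha_0+\alpha^TE(\xi\mid Y)\}^2\big]\ge M^{-1}(\alpha_0^2+|\alpha|^2).$$

**Condition 4.** One of the following holds.

(a) The window $\mathcal Y_0$ has at most $M$ elements. In this case, put $\nu_y(du)=P(\xi\in du,Y=y)$.

(b) The window is $[0,1]$, and on it the law of $(\xi,Y)$ has the form $\nu_y(du)\,dy$. For every 1-Lipschitz function $\phi$ with $|\phi(0)|\le1$, the function $y\mapsto\int\phi\,d\nu_y$ is bounded by $M$ and is $\beta$-Hölder with constant $M$.

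We comment briefly on these conditions. Condition 2 forces $d\le\min(p_1,p_2)$. Subject to this, for a given $\Sigma$, the inequalities $0<\rho_d\le\rho_1<1$ hold for almost every $d$-dimensional subspace.

Condition 3 is the coverage condition of SIR, restricted to the responses of the complete cases. It implies that $P(\Delta=1)\ge M^{-1}$. It is the only condition on the propensity, and involves it only through $P(\delta=1\mid Y)$, which may itself vanish for most responses. For example, suppose that $E(\xi\mid Y)$ puts no mass on any hyperplane, as when $d=1$, $Y$ is continuous, and the inverse regression is strictly monotone. Then Condition 3 holds, for some $M$, under every mechanism with $P(\Delta=1)>0$.

Condition 4 places no smoothness on the link as a function of the predictors. If $Y=m(\xi)+\epsilon$, where $m$ is measurable and the independent error has a bounded Lipschitz density, then (b) holds with $\beta=1$.

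**Theorem 1.** *Consider two laws of $(\mathbf X,Y,\delta)$, each satisfying* (1.1)*, Condition 1, $\rho_1<1$, and Condition 3 for some $M$ and some measurable set $\mathcal Y_0$. If they induce the same law of $(\mathbf Z,Y,\delta,\delta\mathbf W)$, then they have the same central subspace.*

**Theorem 2.** *Fix $d$ and $M$. Under Condition 4*(b)*, also fix $\beta\in(1/2,1]$ and $H\ge H_0(d,M,\beta)$, for a sufficiently large $H_0$. Then*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup P\Big(\|P_{\widehat B}-P_B\|>x\sqrt{p/n}\Big)=0.$$

*The supremum is over all $p_1,p_2\ge d$ with $p\le n/(\log n)^8$, and all laws of $(\mathbf X,Y,\delta)$ with structural dimension $d$ that satisfy* (1.1) *and Conditions 1–4.*

In particular, the estimator is root-$n$ consistent when $p$ is fixed. The structural dimension affects only the constant, and both $p_1$ and $p_2$ may diverge.

### 2.5. Estimation of the structural dimension

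Let $\widehat d$ be the number of singular values of $\widehat\Sigma_{\mathbf Z}^{-1}\widehat{\mathcal M}$ that exceed $(p/n)^{1/4}$. Under the conditions of Theorem 2, Lemma B.2 shows that $P(\widehat d=d)\to1$ uniformly. Hence, the theorem remains true when $\widehat d$ replaces $d$ in the procedure.

## 3. Lower Bounds and Counterexamples

The next theorem shows that neither the rate nor the smoothness threshold in Theorem 2 can be lowered.

**Theorem 3.** *Fix $d$, and let $M$ be sufficiently large.*

(i) *There is a $c>0$ such that the following holds whenever $p_1,p_2\ge d$ and $p\le n$. For every estimator $\widehat B$, and for either case of Condition 4, some law satisfying Conditions 1–4 with $\delta\equiv1$ has*

$$P\big(\|P_{\widehat B}-P_B\|\ge c\sqrt{p/n}\big)\ge1/4.$$

(ii) *Let $d=p_1=p_2=1$ and $0<\beta<1/2$. There is a $c>0$ such that, for all large $n$ and every estimator $\widehat B$, some law satisfying* (1.1)*, Conditions 1–3, and Condition 4*(b) *has*

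$$P\big(\|P_{\widehat B}-P_B\|\ge cn^{-2\beta/(1+2\beta)}\big)\ge1/4.$$

*In both parts, $\mathbf X$ can be taken to be normal.*

Part (i) is the familiar full-data bound (compare Lin et al. (2021)), checked within our class. The rate in part (ii) is slower than $n^{-1/2}$. Its proof couples oscillations of the propensity and the link, following the idea of Robins and Ritov (1997) and Robins et al. (2009).

Two examples show that the structural assumptions of Theorem 1 cannot simply be dropped.

**Example 1 (a canonical correlation equal to one).** Let $(W,Z_1,Z_2)$ be standard normal and $U_\pm=Z_2\pm W$. Define two models for $Y\in\{1,2,3\}$ by

$$P(Y=1\mid\mathbf X)=\tfrac13+\tfrac18\mathrm{sgn}(Z_1),\qquad P(Y=2\mid\mathbf X)=\tfrac13+\tfrac181(Z_1>0)\,\mathrm{sgn}(U_\pm),$$

and let $\delta=1(Z_1<0)$. Each class contains complete cases, and the three class means of $(Z_1,U_\pm)$ are affinely independent. Thus, all of the conditions hold, except that $\rho_1=1$. The reflection $W\mapsto-W$ exchanges the models, so they give the same law of $(\mathbf Z,Y)$. They also coincide on $\{\delta=1\}$. The observed laws are therefore equal, although the central subspaces differ.

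**Example 2 (elliptical predictors).** Let $(W,Z)$ be uniform on the unit disk and $U_\pm=Z\pm W/4$. For a binary response, take

$$P(Y=1\mid\mathbf X)=\tfrac12+\tfrac14\mathrm{sgn}(U_\pm)1(|U_\pm|<\tfrac14),\qquad\delta=1(|Z|>\tfrac12).$$

The linearity condition and Conditions 2–4 hold. Because $|U_\pm|>1/4$ whenever $\delta=1$, the argument of Example 1 again gives equal observed laws and different central subspaces.

## 4. Concluding Remarks

Weighting and local imputation need complete cases that resemble the incomplete ones. Under the conditions of Proposition 1, the SDR structure removes this need, because the always-observed variables determine the imputation distribution up to finitely many coefficients. This is why neither an irregular nor a vanishing propensity changes the rate in Theorem 2.

Our results concern identification and rates. The constant in Theorem 2 comes from a compactness argument, and may be large when the complete cases occupy a small region. We have not studied finite-sample performance, limiting distributions, or efficiency. The endpoint $\beta=1/2$ is not covered. Finally, the lower bound on $\rho_d$ is not needed for identification, and we do not know whether it is needed for the rate.

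## Appendix A: Proofs of Proposition 1 and Theorem 1

Both proofs use the following representation. Because $\rho_1<1$, the matrix $\Omega=\mathrm{cov}(\eta_2)\succeq(1-\rho_1^2)\Sigma_{\mathbf Z}$ is nonsingular. Normal regression gives $\eta_1=a_0+A_0\eta_2+\eta'$, where $\eta'\sim N(0,\Psi_0)$ is independent of $(\eta_2,\xi,Y)$. With $N=\Lambda_1-A_0\Lambda_2$, we obtain

$$\mathbf Z=\Lambda_2\xi+\eta_2,\qquad\mathbf W=a_0+A_0\mathbf Z+N\xi+\eta'.\tag{A.1}$$

Taking the covariance of $B^T\eta=0$, and then using $B^T\Lambda=I_d$, gives

$$\Psi_0B_1=0,\qquad B_2=-A_0^TB_1,\qquad B_1^TN=I_d.\tag{A.2}$$

**Proof of Proposition 1.** Put $\Upsilon=(\Lambda_2^T\Omega^{-1}\Lambda_2)^{-1}$ and $\Gamma_0=\Omega^{-1}\Lambda_2\Upsilon$. Then $\Gamma_0^T\Lambda_2=I_d$ and $\Sigma_{\mathbf Z}\Gamma_0=\Lambda_2\{\mathrm{cov}(\xi)+\Upsilon\}$. Hence, $\Gamma=\Gamma_0R$ for a nonsingular matrix $R$.

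First, let $R=I_d$. Then $\mathbf T=\xi+\mu_0+\zeta$, where $\mu_0=\Gamma_0^TE\eta_2$ and $\zeta=\Gamma_0^T(\eta_2-E\eta_2)\sim N(0,\Upsilon)$. The normal vector

$$\mathbf Z_\perp=\mathbf Z-\Lambda_2\mathbf T=(I-\Lambda_2\Gamma_0^T)\eta_2$$

has covariance $\Omega\Gamma_0-\Lambda_2\Upsilon=0$ with $\zeta$. Thus, $\mathbf Z_\perp$, $\zeta$, $\eta'$, and $(\xi,Y)$ are mutually independent. Define

$$a=a_0-N\mu_0,\qquad A=A_0+N\Gamma_0^T,\qquad K=N\Upsilon,\qquad\Psi=\Psi_0+N\Upsilon N^T.$$

By (A.1), $\mathbf e=\eta'-N\zeta$. In particular, $\Psi=\mathrm{cov}(\mathbf W-A\mathbf Z)\succeq\lambda_{\min}(\Sigma)I$.

Let $\varphi_\Upsilon$ be the $N(0,\Upsilon)$ density, and let $\nu_y$ be the law of $\xi$ given $Y=y$, multiplied by the density of $Y$. Then

$$g(t,y)=\int\varphi_\Upsilon(t-\mu_0-u)\,\nu_y(du).\tag{A.3}$$

Completing the square gives

$$\exp(-\lambda^TNx)\varphi_\Upsilon(x)=\exp(\lambda^TN\Upsilon N^T\lambda/2)\,\varphi_\Upsilon(x+K^T\lambda).$$

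Set $x=t-\mu_0-u$, integrate against $\nu_y$, and multiply by $E\exp(\lambda^T\eta')$. This proves (2.1) conditionally on $(\mathbf T,Y)$. Conditioning further on $\mathbf Z_\perp$ changes nothing by independence, and conditioning on $\delta$ changes nothing by (1.1).

By (A.2), $\Psi B_1=K$ and $\Gamma_0-A^TB_1=B_2$. Hence, the matrix in (2.2) is $B$. For a general $R$, replace $K$ by $N\Upsilon R$. Then (2.1) follows by a change of variables, and the matrix in (2.2) becomes $BR$. $\square$

**Proof of Theorem 1.** Let $Q_y$ be the law of $\xi$ given $Y=y$. By (A.1), the conditional characteristic function of $\mathbf W$ given $(\mathbf Z,Y)=(\mathbf z,y)$ is

$$e^{i\lambda^T(a_0+A_0\mathbf z)-\lambda^T\Psi_0\lambda/2}\;\frac{\int e^{i\lambda^TNu}\varphi_\Omega(\mathbf z-E\eta_2-\Lambda_2u)\,Q_y(du)}{\int\varphi_\Omega(\mathbf z-E\eta_2-\Lambda_2u)\,Q_y(du)}.$$

Both integrals extend to entire functions of $\mathbf z$, and the denominator is positive on $R^{p_2}$. Hence, this expression is real analytic in $\mathbf z$.

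The two laws share $\pi$ and the set $\mathcal Y_\delta=\{y:P(\delta=1\mid Y=y)>0\}$. By (1.1), their conditional characteristic functions agree almost everywhere on $\{\pi>0\}$. For almost every $y\in\mathcal Y_\delta$, the section $\{\mathbf z:\pi(\mathbf z,y)>0\}$ has positive Lebesgue measure. A real-analytic function that vanishes on such a set vanishes identically. Applying this fact to all rational $\lambda$, and using the common law of $(\mathbf Z,Y)$, we find that the two laws of $(\mathbf X,Y)$ given $Y\in\mathcal Y_\delta$ are equal.

By Condition 3, $\mathrm{cov}\{E(\xi\mid Y)\mid Y\in\mathcal Y_\delta\}$ is nonsingular. Therefore, $\mathrm{cov}\{E(\mathbf X\mid Y)\mid Y\in\mathcal Y_\delta\}$ has column space $\mathrm{Span}\{\Lambda\}$, and $G=\mathrm{cov}(\xi\mid Y\in\mathcal Y_\delta)$ is nonsingular. The matrix

$$\Sigma'=\mathrm{cov}(\mathbf X\mid Y\in\mathcal Y_\delta)=\Lambda G\Lambda^T+\mathrm{cov}(\eta)$$

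dominates a positive multiple of $\Sigma$, and $\Sigma'B=\Lambda G$. Thus, $\mathrm{Span}\{B\}=\Sigma'^{-1}\mathrm{Span}\{\Lambda\}$ is the same under both laws. $\square$

## Appendix B: Proof of Theorem 2

It suffices to prove the rate along an arbitrary sequence of admissible laws. Put $\varepsilon=\sqrt{p/n}$, so that $\omega^4\varepsilon\le1$. The positive constants $c$ and $C$ depend only on $d,M,\beta,H$, and $L$. We write $E_*$ for the expectation over a new observation, with the data held fixed.

Take $\Gamma$ to be orthonormal. By Condition 2 and Appendix A, the singular values of $\Omega,\Lambda_2,\Upsilon,R,K$, and $\Psi$ lie in $[c,C]$. For $K$, this uses $B_1^TN=I_d$. In addition, $|a|+\|A\|+|\mu_0|\le C$, and $\mathbf X$ has a bounded sub-Gaussian norm.

Let $U_1$ and $U_2$ be vector functions of one observation, of dimension at most $Cp$ and with bounded sub-Gaussian norms. Bernstein's inequality and a net argument (Vershynin (2018, Chap. 4)) give

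$$\|(E_j-E_*)(U_1U_2^T)\|=O_p(\varepsilon).\tag{B.1}$$

We apply (B.1) conditionally on the earlier folds. Note that multiplication by a bounded variable preserves the sub-Gaussian property.

We need three lemmas. The first takes the place of positivity.

**Lemma B.1.** *For every $C_0$, there is a $c_0>0$, depending only on $C_0,d$, and $M$, such that for all $|\tau|\le C_0$, $b\in R^{p_2+1}$, and $k\in R^d$,*

$$E\big[\Delta\{g(\mathbf T+\tau,Y)b^T\mathbf Z_++k^T\nabla g(\mathbf T+\tau,Y)\}^2\big]\ge c_0(|b|^2+|k|^2).$$

**Proof.** Because $R$ is well conditioned, we may take $\Gamma=\Gamma_0$. Using $\mathbf Z=\Lambda_2\mathbf T+\mathbf Z_\perp$, write

$$b^T\mathbf Z_+=\alpha_0+\alpha^T(\mathbf T+\tau-\mu_0)+\sigma Z',$$

where $Z'$ is standard normal and independent of $(\mathbf T,Y)$. Put $\bar\alpha=(\alpha_0^2+|\alpha|^2)^{1/2}$. Comparing second moments gives $\bar\alpha^2+\sigma^2\ge c|b|^2$. It therefore suffices to find a constant lower bound when $\bar\alpha^2+\sigma^2+|k|^2=1$.

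Let $\ell(y)=\alpha_0+\alpha^TE(\xi\mid Y=y)$ and $w(y)=P(\Delta=1\mid Y=y)$, and let $f_Y$ be the density of $Y$ on $\mathcal Y_0$. We have $Ew\ge M^{-1}$, $E(w\ell^2)\ge\bar\alpha^2/M$, and $E\ell^4\le C\bar\alpha^4$. By the Cauchy–Schwarz inequality, $P\{w(Y)\ge c,\ |\ell(Y)|\ge c\bar\alpha\}\ge c$. By Markov's inequality and the bounded measure of $\mathcal Y_0$, there is then a $c_1>0$ such that, on a set of responses of probability at least $c_1$,

$$w(y)\ge c_1,\qquad|\ell(y)|\ge c_1\bar\alpha,\qquad f_Y(y)\ge c_1,\qquad E(|\xi|^2\mid Y=y)\le c_1^{-1}.\tag{B.2}$$

For such a $y$, let $g_y=g(\cdot,y)/f_Y(y)$ and

$$F(t,z')=g_y(t+\tau)\{\alpha_0+\alpha^T(t+\tau-\mu_0)+\sigma z'\}+k^T\nabla g_y(t+\tau).$$

We claim that, for some $c_2>0$ depending only on $C_0,d$, and $M$,

$$P\{|F(\mathbf T,Z')|\le c_2\mid Y=y\}\le c_1/2.\tag{B.3}$$

The expectation in the lemma is then at least $c_1^4c_2^2/2$.

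Suppose that the claim is false, and take a sequence of counterexamples with $c_2\to0$. The parameters $(\alpha_0,\alpha,\sigma,k,\tau,\mu_0,\Upsilon)$ lie in a compact set whose dimension does not depend on $p$. By (B.2), the conditional laws of $\xi$ are tight and uniformly integrable. Along a subsequence, the parameters converge, and these laws converge weakly, together with their means.

By (A.3), $g_y$, $\nabla g_y$, and $F$ converge locally uniformly. The conditional law of $(\mathbf T,Z')$ converges weakly to a law with a density. The limiting $F$ vanishes with probability at least $c_1/2$ under that law. Being real analytic, it vanishes identically.

In the limit, the coefficient of $z'$ gives $\sigma=0$. Integrating over $t$ gives $\ell=0$, so $\bar\alpha=0$ by (B.2). Consequently, $|k|=1$ and $k^T\nabla g_y\equiv0$. A probability density cannot be constant along a direction, and this contradiction proves (B.3). $\square$

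**Lemma B.2.** *Let $\mathcal M$ be the population version of $\widehat{\mathcal M}$. The matrix $\Sigma_{\mathbf Z}^{-1}\mathcal M$ has column space $\mathrm{Span}\{\Gamma_0\}$, and its $d$-th singular value is at least $c$. Moreover, $\|\widehat\Sigma_{\mathbf Z}^{-1}\widehat{\mathcal M}-\Sigma_{\mathbf Z}^{-1}\mathcal M\|=O_p(\varepsilon)$. Hence, the orthonormal basis $\Gamma$ can be chosen, depending on fold 1 only, so that $\|\widehat\Gamma-\Gamma\|=O_p(\varepsilon)$.*

**Proof.** We have $\mathcal M=\Lambda_2\mathcal M_\xi$, where $\mathcal M_\xi$ has columns $\mathrm{cov}\{\xi,1(Y\in I)\}$. For a unit vector $\alpha$, let $\ell(y)=\alpha^TE(\xi-E\xi\mid Y=y)$. Condition 3 gives $E\{1(Y\in\mathcal Y_0)\ell^2\}\ge M^{-1}$. Because $E\ell^4\le C$, Hölder's inequality yields $\int_{\mathcal Y_0}|\ell f_Y|\ge c_3$, where $c_3$ does not depend on $H$.

Under Condition 4(b), $\ell f_Y$ is $\beta$-Hölder with a constant that does not depend on $H$. Thus, for a sufficiently large $H$, the sum of $|\int_I\ell f_Y|$ over the coarse slices is at least $c_3/2$. Under Condition 4(a), this is immediate. Therefore, $|\alpha^T\mathcal M_\xi|\ge c$, which proves the first statement. The other statements follow from (B.1) and Wedin's perturbation bound for singular subspaces. $\square$

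From now on, $\Gamma$ is the basis in Lemma B.2.

**Lemma B.3.** *Let $j\in\{2,3,5\}$, and let $\partial$ be a partial derivative in $t$ of order $l\in\{0,1,2\}$.*

(i) *For some $\gamma>0$, $\sup_{t,\,y\in\mathcal Y_0}|\partial\widehat g_j(t,y)-\partial g(t,y)|=O_p(\varepsilon+n^{-\gamma})$.*

(ii) *Let $F$ be a vector function of a new observation, of dimension at most $Cp$, with $\|E_*(FF^T)\|=O_p(1)$. Let $\tau\in R^d$. Both $F$ and $\tau$ may depend on the folds preceding fold $j$. Then*

$$\big|E_*[\Delta F\{\partial\widehat g_j(\widehat{\mathbf T}+\tau,Y)-\partial g(\mathbf T+\tau,Y)\}]\big|=O_p(\omega^l\varepsilon).$$

**Proof.** Given fold 1, the density of $(\widehat{\mathbf T},Y)$ on the window is

$$g^\circ(t,y)=\int\varphi_{\widehat\Gamma^T\Omega\widehat\Gamma}\{t-\widehat\Gamma^T(E\eta_2+\Lambda_2u)\}\,\nu_y(du).$$

Because $\int(1+|u|)\nu_y(du)\le C$, each derivative of $g$ and $g^\circ$ is uniformly bounded, and $\sup|\partial g^\circ-\partial g|\le C\|\widehat\Gamma-\Gamma\|$.

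Let $\bar g$ be the expectation of $\widehat g_j$ given fold 1. It is obtained from $g^\circ$ by averaging over a fine slice and convolving with $L_\omega$. The averaging changes $\partial g^\circ$ by at most $Ch^\beta\le Cn^{-1/2}$ under Condition 4(b), and not at all under Condition 4(a). The Fourier transform of $g^\circ(\cdot,y)$ at frequency $z$ is bounded by $Ce^{-c|z|^2}$, so the convolution changes it by at most $Ce^{-c\omega^2}$. Hence,

$$\sup|\partial\bar g-\partial g|=O_p(\varepsilon).\tag{B.4}$$

For (i), let $\chi_I(z)=h^{-1}(E_j-E_*)\{1(Y\in I)\exp(iz^T\widehat{\mathbf T})\}$. Fourier inversion gives

$$\sup_{t,\,y\in I}|\partial\widehat g_j-\partial\bar g|\le C\omega^2\int_{|z|\le2\omega}|\chi_I(z)|\,dz.$$

Since $P(Y\in I)\le Ch$, Rosenthal's inequality bounds the $L^q$ norm of $\chi_I(z)$ by $C_q(nh)^{-1/2}$, for every $q\ge2$. There are at most $Cn$ slices. By Minkowski's inequality, the maximum over the slices is $O_p\{n^{1/q}\omega^{d+2}(nh)^{-1/2}\}$. Because $nh$ grows as a positive power of $n$, a large $q$ proves (i). In the continuous case, this is where $\beta>1/2$ is used.

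For (ii), the function $\Delta\{\partial\bar g(\widehat{\mathbf T}+\tau,Y)-\partial g(\mathbf T+\tau,Y)\}$ has $L^2(E_*)$ norm $O_p(\varepsilon)$, by (B.4) and Lemma B.2. Its contribution is $O_p(\varepsilon)$, by the Cauchy–Schwarz inequality applied to each unit linear combination of $F$.

It remains to treat $\widehat g_j-\bar g$. For one coordinate $F_0$ of $F$, put

$$f_I(t)=h^{-1}\int_IE_*(\Delta F_0\mid\widehat{\mathbf T}=t,Y=y)\,g^\circ(t,y)\,dy,$$

with counting measure in the categorical case. Since $g^\circ$ is bounded, Jensen's inequality gives $\sum_Ih\int f_I^2\le CE_*F_0^2$. The quantity $E_*\{\Delta F_0\,\partial\widehat g_j(\widehat{\mathbf T}+\tau,Y)\}$ is the average over fold $j$ of

$$\sum_I1(Y_i\in I)\int f_I(t)\,\partial L_\omega(t+\tau-\widehat{\mathbf T}_i)\,dt.$$

Given the earlier folds, these terms are independent, with mean $E_*\{\Delta F_0\,\partial\bar g(\widehat{\mathbf T}+\tau,Y)\}$. By the boundedness of $g^\circ$ and Plancherel's theorem, their second moment is at most $C\omega^{2l}\sum_Ih\int f_I^2$. The variance of the average is thus at most $C\omega^{2l}E_*F_0^2/n$. Summing over the coordinates proves (ii). $\square$

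**Proof of Theorem 2.** By Lemma B.3(i), we may work on an event, of probability tending to one, on which the $\widehat g_j$ and their first two derivatives are bounded by $C$. The same lemma shows that, for any shifts $\tau$ and $\tau'$,

$$\big\|\Delta\{\partial\widehat g_j(\widehat{\mathbf T}+\tau',Y)-\partial g(\mathbf T+\tau,Y)\}\big\|_{L^4(E_*)}=O_p(\varepsilon+n^{-\gamma}+|\tau'-\tau|).\tag{B.5}$$

Put $\Pi=P_K$ and $\Pi^\perp=I-\Pi$. By (2.3),

$$\Pi^\perp E(\mathbf e\mid\mathbf Z,Y,\delta)=0,\qquad\Pi^\perp E(\mathbf e\mathbf e^T-\Psi\mid\mathbf Z,Y,\delta)=0.\tag{B.6}$$

(i) *The initial estimator of $\Theta$.* We have

$$\widetilde\Theta-\Theta=E_4\{(\widehat g_3\mathbf e-K\nabla\widehat g_3)D_2^T\}\{E_4(D_3D_2^T)\}^{-1}.$$

By (B.1), (B.5), and Lemma B.1 with $\tau=0$, the inverse has norm $O_p(1)$. By (B.1), the first factor differs by $O_p(\varepsilon)$ from

$$E_*\{(\widehat g_3\mathbf e-K\nabla\widehat g_3)D_2^T\}.$$

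This matrix is annihilated by $\Pi^\perp$, by (B.6). By (2.3), it would be zero if $\widehat g_3(\widehat{\mathbf T},Y)$ and its gradient were replaced by $g(\mathbf T,Y)$ and its gradient. Apply Lemma B.3(ii) with $F=D_2$ and with $F=(u^T\mathbf e)D_2$, where $u$ runs through an orthonormal basis of the $d$-dimensional space $\mathrm{Span}\{K\}$. It follows that the matrix is $O_p(\omega\varepsilon)$. Therefore,

$$\|\widetilde\Theta-\Theta\|=O_p(\omega\varepsilon),\qquad\|\Pi^\perp(\widetilde\Theta-\Theta)\|=O_p(\varepsilon).\tag{B.7}$$

In particular, $\|\Pi^\perp\widetilde K\|=O_p(\varepsilon)$, and hence $\|\widetilde\Pi-\Pi\|=O_p(\varepsilon)$.

(ii) *The initial estimator of $\Psi$.* Put $\Xi=(\widetilde a-a,\widetilde A-A)$, $G_1=E_4(\Delta\widehat g_3\mathbf e\mathbf Z_+^T)$, and $G_2=E_4(\Delta\nabla^2\widehat g_3)$. Then

$$\begin{aligned}E_4(\Delta\widehat g_3)(\widetilde\Psi-\Psi)={}&E_4[\Delta\{\widehat g_3(\mathbf e\mathbf e^T-\Psi)-K(\nabla^2\widehat g_3)K^T\}]-G_1\Xi^T-\Xi G_1^T\\&+\Xi E_4(\Delta\widehat g_3\mathbf Z_+\mathbf Z_+^T)\Xi^T-(\widetilde KG_2\widetilde K^T-KG_2K^T).\end{aligned}$$

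The scalar on the left is $E_*(\Delta g)+o_p(1)$, and $E_*(\Delta g)\ge cE_*(\Delta g^2)\ge c$ by Lemma B.1.

The first term on the right differs by $O_p(\varepsilon)$ from its $E_*$ version. By (B.6), that version is annihilated by $\Pi^\perp$ on both sides. Its remaining $d^2$ entries are $O_p(\omega^2\varepsilon)$, by (2.3) and Lemma B.3(ii). Next, (B.1) and (B.6) show that the other empirical averages have norm $O_p(1)$, and that $\|\Pi^\perp G_1\|=O_p(\varepsilon)$. Together with (B.7), these facts give

$$\|\widetilde\Psi-\Psi\|=O_p(\omega^2\varepsilon),\qquad\|\Pi^\perp(\widetilde\Psi-\Psi)\|=O_p(\varepsilon).\tag{B.8}$$

(iii) *The correction.* Let $v$, with $|v|\le2$, depend only on folds 1–4, and suppress it in the notation. By (B.7) and (B.8), $|\widetilde\theta-\theta|=O_p(\omega^2\varepsilon)$. Define $x_s$ in the same way as $\widetilde x_s$, but using $g$ at $(\mathbf T+sk,Y)$, and let $J=\sum_sE_*(x_sx_s^T)$.

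For a vector $\theta'$ with components $(b',k',\psi')$, Lemma B.1 gives

$$\theta'^TJ\theta'\ge c\sum_{s=\pm1}\big\{|sb'+(\psi'/2,0,\ldots,0)^T|^2+|k'|^2\big\}\ge c|\theta'|^2.$$

By (B.1) and (B.5), both $\sum_sE_6(\widetilde x_s\widetilde x_s^T)$ and $\sum_sE_*(\widetilde x_sx_s^T)$ equal $J+O_p(\omega^2\varepsilon+n^{-\gamma})$ in operator norm.

On the event $|\widetilde\theta-\theta|\le1$, the exponent in $r_s$ has a bounded sub-Gaussian norm. Every coordinate of $\widetilde x_sr_s$ thus has a bounded second moment, and Chebyshev's inequality gives

$$|(E_6-E_*)(\widetilde x_sr_s)|=O_p(\varepsilon).$$

Let $r_s^0$ be $r_s$ with $(\widehat g_5,\widehat{\mathbf T})$ replaced by $(g,\mathbf T)$. No derivative of $\widehat g_5$ occurs in $r_s$. Applying Lemma B.3(ii) with $l=0$ to each of its two terms yields

$$|E_*\{\widetilde x_s(r_s-r_s^0)\}|=O_p(\varepsilon).$$

Finally, (2.1) with $\lambda=sv$ shows that

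$$E_*(r_s^0\mid\mathbf Z,Y,\delta)=g(\mathbf T+sk,Y)\,e^{-s(\widetilde b-b)^T\mathbf Z_+-(\widetilde\psi-\psi)/2}-g(\mathbf T+s\widetilde k,Y).$$

After multiplication by $\Delta$, this equals $-x_s^T(\widetilde\theta-\theta)$ plus a remainder of $L^2(E_*)$ norm at most $C|\widetilde\theta-\theta|^2$. Here, we used Taylor's formula, the bound on $\nabla^2g$, and the sub-Gaussian tails of $\mathbf Z_+$. Substituting these results into (2.4) cancels the first-order error, and leaves

$$|\widehat\theta(v)-\theta(v)|=O_p\{\varepsilon+(\omega^2\varepsilon+n^{-\gamma})\omega^2\varepsilon\}=O_p(\varepsilon).\tag{B.9}$$

(iv) *The subspace.* Because $\|\widetilde\Pi-\Pi\|=O_p(\varepsilon)$, the second bounds in (B.7) and (B.8) remain true with $I-\widetilde\Pi$ in place of $\Pi^\perp$. Applying (B.9) to the finitely many vectors used in Step 5 gives $\|\widehat\Theta-\Theta\|=O_p(\varepsilon)$ and $\|\widehat Q-V^T\Psi V\|=O_p(\varepsilon)$. Since $\widetilde\Psi-\Psi$ is symmetric,

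$$\widehat\Psi-\Psi=(I-\widetilde\Pi)(\widetilde\Psi-\Psi)+\widetilde\Pi(\widetilde\Psi-\Psi)(I-\widetilde\Pi)+V(\widehat Q-V^T\Psi V)V^T=O_p(\varepsilon).$$

By Proposition 1 and Lemma B.2, $\|\widehat B-BR\|=O_p(\varepsilon)$. The singular values of $R$ are bounded below, so $\|P_{\widehat B}-P_B\|=O_p(\varepsilon)$. $\square$

## Appendix C: Proof of Theorem 3

**Part (i).** Let $\mathbf X\sim N(0,I_p)$, and let $Y$ have the conditional density

$$f(y\mid\xi)=1+(2d)^{-1}\sum_{j=1}^d\sin(\xi_j)\cos(2\pi jy),\qquad0\le y\le1.$$

Then $Y$ is uniform, and $E(\xi_j\mid Y=y)$ is a nonzero multiple of $\cos(2\pi jy)$. Thus, Conditions 3 and 4(b) hold with $\delta\equiv1$.

Start with the basis whose $j$-th column has entries $2^{-1/2}$ in positions $j$ and $p+1-j$, and zeros elsewhere. All of its canonical correlations equal $2^{-1/2}$. Vary the first column over the unit sphere orthogonal to the other columns. For a small $c$, a volume argument gives at least $8^{p-d}$ choices that are $4c\sqrt{p/n}$-separated and lie within $400c\sqrt{p/n}$ of the original column. All of them satisfy Condition 2, and their projections are more than $2c\sqrt{p/n}$ apart.

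Because $f\ge1/2$ and $f$ is Lipschitz in $\xi$, the Kullback–Leibler divergence between any two sample laws is at most $Cc^2p$. Since $p-d\ge p/2$, Fano's inequality (Tsybakov (2009, Chap. 2)) proves the claim.

For Condition 4(a), replace $Y$ by the label of its slice among $2d+1$ equal slices. The slice averages of $1,\cos(2\pi y),\ldots,\cos(2\pi dy)$ are linearly independent, so Condition 3 still holds. The divergences can only decrease.

**Part (ii).** Let $f_0(w,z,y)$ be the joint density under which $W$ and $Z$ are independent standard normal variables, $U=W+Z$, and $Y\mid\mathbf X\sim N(U,1)$. For a small constant $c_0$, put

$$h=1/\lceil(n^2/c_0)^{1/(1+2\beta)}\rceil,\qquad\kappa=h^\beta.$$

Then $n^2h\kappa^2\le c_0$, and $nh\to0$ because $\beta<1/2$.

Fix a Lipschitz function $\varsigma:[0,1]\to[-1,1]$ with $\varsigma(0)=0$, $\varsigma(1-x)=-\varsigma(x)$, and $\varsigma=1$ on $[1/8,3/8]$. Divide $[0,1]$ into cells of length $h$. Given signs $s_j=\pm1$, let $\sigma(y)=s_j\varsigma(y/h-j+1)$ on cell $j$, and let $\sigma=0$ outside $[0,1]$. With $u=w+z$, define

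$$r(u)=\exp\{-\kappa\min(u^2,\log^2n)\}-1,\qquad q(z,y)=E_{f_0}(e^{-\kappa U^2}\mid Z=z,Y=y).$$

Note that $-\kappa u^2\le r(u)\le0$ and $\sup|r|\to0$. We compare two families of laws, each indexed by the signs.

In the first family, the density and the propensity are

$$f_0(w,z,y)\,e^{-\kappa u^2}/q(z,y),\qquad\pi(z,y)=\tfrac12q(z,y)1\{\sigma(y)=1\}.$$

Under $f_0$, we have $U\mid(Z,Y)\sim N\{(Z+Y)/2,1/2\}$. Hence, $-\log q=\kappa(z+y)^2/\{4(1+\kappa)\}$ plus a constant. The density is therefore jointly normal, and its cross terms with $y$ show that the central subspace is spanned by $(1,\,1+\kappa/(2+2\kappa))^T$.

In the second family, the density and the propensity are

$$f_0(w,z,y)\{1+\sigma(y)r(u)\}/N_0(u),\qquad\pi(z,y)=\tfrac121\{\sigma(y)=1\},$$

where $N_0(u)$ normalizes the conditional density of $Y$. Since $\sigma$ integrates to zero on every cell, $N_0=1+O(h)$ uniformly. Here, $\mathbf X$ is standard normal, and the central subspace is spanned by $(1,1)^T$. The two subspaces are at a distance of order $\kappa$.

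For large $n$, both families satisfy Conditions 1 and 2. Condition 3 holds because $E(U\mid Y=y)=2y/3+o(1)$ uniformly on $[0,1]$, while $P(\delta=1\mid Y=y)\ge1/4$ on at least a quarter of every cell. Condition 4(b) holds because the oscillating term has amplitude $O(\kappa)$ and Lipschitz constant $O(\kappa/h)$, with $\kappa=h^\beta$.

We now make three replacements in the observed laws: $N_0$ by one, $e^{-\kappa u^2}$ by $1+r(u)$, and $f_0$ by its average $\bar f$ over $y$ within each cell. Outside the window, $\bar f=f_0$. The total variation error per observation is $O(h)+O\{P_{f_0}(|U|>\log n)\}=o(n^{-1})$, and can be ignored.

After these replacements, the two families have the same complete-case subdensity,

$$\tfrac121\{\sigma(y)=1\}\,\bar f(w,z,y)\{1+r(u)\}.$$

Their marginal densities of $(Z,Y)$ are, respectively,

$$\int\bar f\,dw\qquad\text{and}\qquad\int\bar f\,dw+\sigma(y)\int\bar fr\,dw.$$

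The cell probabilities are at most $h$, and depend on neither the family nor the signs. In the first family, the incomplete-case subdensity is at least $\frac12\int\bar f\,dw$. Hence, for a fixed sign, the chi-square divergence between the two laws conditional on a cell is at most $2E_{f_0}\{r(U)^2\mid Y\in\text{cell}\}\le C\kappa^2$.

Give the signs independent uniform priors, and condition on the cell labels of the sample. The two mixtures then factor over the cells. Observations outside $[0,1]$ have the same law under both mixtures. So does an observation that is alone in its cell, because $\sigma$ has prior mean zero. For a cell containing $m\ge2$ observations, convexity and subadditivity bound the squared Hellinger distance by $Cm\kappa^2$.

The expected number of observations that share a cell with another is at most $n^2h$. The squared Hellinger distance between the mixtures is therefore at most $Cn^2h\kappa^2\le Cc_0$. For a small $c_0$ and large $n$, the total variation distance between the original mixtures is at most $1/2$. Any test between them then has an error probability of at least $1/4$ under one of them. Since $\kappa$ is of order $n^{-2\beta/(1+2\beta)}$, the claim follows. $\square$
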